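\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\UQ}{\mathbb{U}_{\mathrm{Q}}}
\newcommand{\Uref}{U_{\mathrm{ref}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\snorm}[1]{\lVert #1 \rVert_\sigma}
\newcommand{\Otil}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large\bfseries
Margin Capacity of Trainable Quantum Encodings\\ with Bounded Light Cones
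\par}
\vspace{0.9em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The margin bound of Ryu, Hur and Park charges a trainable quantum encoding $\Otil(\sqrt{L/m})$ for its $L$ parameters, where $m$ is the sample size. We determine how far this term can be lowered for shallow encodings. Consider a nearest-neighbor encoding of depth $D$ on a lattice of fixed dimension $\nu$, with generators of norm at most one and parameters within Euclidean distance $B$ of their initial values. At margin $\gamma$, the encoding term can be replaced by $\Otil\big((B/\gamma)\sqrt{D^{\nu+1}/m}\big)$, which depends only logarithmically on the width. The readout may be any measurement of all the qubits, and the rotation angles may be trainable linear functions of a feature vector of norm at most one. For $\gamma\le\min\{B,1/2\}$, $D\ge5\nu$ and sufficiently many gates, we show that the smaller of the new term and the parameter-count term is optimal up to logarithmic factors. The improvement cannot be obtained by covering the encoded states. Nor does it follow from Lipschitz continuity: we construct $1$-Lipschitz encodings that shatter $L^{1/2-\epsilon}$ points within a parameter ball of polylogarithmic radius. The upper bound is proved by preparing every encoded state from one coherent state with few photons.
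\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum neural network (QNN) that classifies classical data has two parts, an encoding circuit and a measured circuit that follows it. When both are trained, both contribute to the number of samples needed for generalization. The standard estimate of this contribution is the number of trainable gates \citep{caro2022}.

Margin theory aims to replace such counts by the ratio of a norm to a margin \citep{bartlett2017}. \citet{hur2025} did this for the circuit that follows the encoding. \citet{ryu2026} then allowed the encoding to be trained, at the price of an additional term $\Otil(\sqrt{L/m})$ for $L$ encoding parameters. That term is again a count. It depends on the margin only through a logarithm, and it does not reflect how far the parameters move. Yet in their experiments the margin predicts the generalization gap better than the parameter count does. They also name encodings with trainable frequencies \citep{jaderberg2024} as a direction for further work. For those encodings the count grows with the product of the number of gates and the number of features.

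It is therefore natural to ask whether the encoding can be charged like a linear classifier, by $B/(\gamma\sqrt m)$, where $B$ is the Euclidean distance from initialization. Two standard approaches fail even for a single layer of rotations. The encoded states have metric entropy proportional to $L$ already at $B=1$. Moreover, a measurement of all the qubits can detect independent perturbations of size $L^{-1/2}$ in the angles, so an argument that perturbs the parameters with Gaussian noise also pays a factor $L$.

We show that a bound of the desired kind nevertheless holds when the encoding has bounded light cones, and we locate its limits. Generators and feature vectors have norm at most one throughout.
\begin{itemize}
\item Suppose the encoding splits into blocks of at most $\kappa$ trainable gates, and the past light cone of each trainable block meets those of at most $\ell$ trainable blocks. Then the encoding term can be replaced by $\Otil\big((\ell B/\gamma)\sqrt{\kappa/m}\big)$, for any readout and with trainable frequencies allowed (Theorem~\ref{thm:main}). Nearest-neighbor circuits of depth $D$ in fixed dimension $\nu$ have $\kappa=O(D^{\nu+1})$ and $\ell=O(1)$ (Corollary~\ref{cor:lattice}).
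\item For $\gamma\le\min\{B,1/2\}$, $\kappa\le L$ and $d$ features, some encodings with $\ell=1$ shatter $\frac14\min\{\kappa B^2/\gamma^2,Ld\}$ points at margin $\gamma$ (Theorem~\ref{thm:lower}). Together with the parameter count, this determines the worst-case encoding term up to logarithmic factors whenever $\ell$ is bounded. The construction has a lattice version.
\item The only property of the encoding that \citet{ryu2026} use is Lipschitz continuity in its parameters, and this property cannot give the improvement. The cover used in their proof has log-size $\Omega(L)$ in a case where the true capacity is polylogarithmic in $L$ (Proposition~\ref{prop:states}). Without the light-cone condition, a $1$-Lipschitz encoding can shatter $L^{1/2-\epsilon}$ points with margin one and polylogarithmic $B$ (Theorem~\ref{thm:lipschitz}).
\end{itemize}

\section{Related Work}
\label{sec:related}

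\paragraph{Vector-valued predictors in classical learning.}
An encoding with trainable frequencies is a predictor $x\mapsto f(\Phi x)$ with $\Phi\in\bbR^{L\times d}$. For $1$-Lipschitz $f$ and a Frobenius ball of radius $B$, the contraction inequality of \citet{maurer2016} gives Rademacher complexity $O(B\sqrt{L/m})$. \citet[Theorem~3]{magen2023} showed that the factor $L$ is real. For a suitable $f$ and a nonzero initial matrix, the unit ball shatters $L/2$ points at constant margin. Theorem~\ref{thm:main} rules this out when $f$ is any measurement of a shallow quantum circuit. Theorem~\ref{thm:lipschitz} is a counterpart of their example in which $f$ must be realized by a circuit that uses each angle once.

\paragraph{Generalization in quantum machine learning.}
\citet{caro2022} proved gate-count bounds, with a refinement for gates that barely move. \citet{senge2026} reports that the logarithm in the gate-count bound is necessary. The PAC-Bayesian bounds of \citet{rodriguez2026} contain Frobenius norms of channel matrices, multiplied by factors that depend on the number of layers and of nonzero entries. \citet{xu2026} bound the risk of a randomized predictor by the distance from initialization and a Fisher log-determinant, and they use the light cone of a \emph{local readout} to limit the number of active parameters. Here the readout is unrestricted, so every parameter can be active. The closest work is that of \citet{ryu2026}, whose additive form we retain. We know of no earlier bound in the Euclidean distance that is logarithmic in the width for unrestricted readouts.

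\paragraph{Origins of the techniques.}
That a small quantum state can fit only a few measurement outcomes is the basis of the learning theorem of \citet{aaronson2007}. We use this fact through the known Gibbs-state argument \citep{lee2015,aaronson2018}. Rotations stored in a program state and retrieved with a flagged failure are due to \citet{vidal2002}, and \citet{jerbi2023} used such programs for the data gates of re-uploading models. Controlled shifts of a coherent reference appear in \citet{aberg2014}, and exponentially accurate probabilistic filters in \citet{chiribella2013}. Our filter is a Carleman-type extrapolation formula \citep{aizenberg1993}. The repair of failed blocks is modeled on \citet{moser2010}, and our grouping of lattice gates resembles that of \citet{haah2018}. The lower bounds use the phase amplification of quantum metrology \citep{giovannetti2006} and locally decodable codes \citep{katz2000}. The latter served as geometric counterexamples in \citet{briet2012}. The main new ingredient is Lemma~\ref{lem:program}.

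\section{Preliminaries}
\label{sec:prelim}

\paragraph{Classification with QNNs.}
We keep the notation of \citet{ryu2026}. For matrices, $\|\cdot\|_2$, $\snorm{\cdot}$ and $\|\cdot\|_1$ are the Frobenius, spectral and trace norms, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean column norms. An input $x$ is encoded as an $n$-qubit state $\psi$. A unitary $U\in\UQ$ and a fixed POVM $\{E_y\}_{y=1}^k$ with $k\ge2$ then give the class probabilities $h(x)_y=\psi^\dagger U^\dagger E_yU\psi$. We set $E=(\sum_y\snorm{E_y}^2)^{1/2}$. The class $\UQ$ has \emph{distance bound} $b$ if $\|U-\Uref\|_{2,1}\le b$ for all $U\in\UQ$ and one unitary $\Uref$.

\paragraph{Margins.}
The margin of $h$ on $(x,y)$ is $\cM(h(x),y)=h(x)_y-\max_{y'\ne y}h(x)_{y'}$. The risk $R(h)$ is the probability of misclassification, and $\widehat R_\gamma(h)$ is the fraction of the $m$ i.i.d.\ training examples with margin at most $\gamma$. A binary class \emph{$\gamma$-shatters} a set of inputs if every labeling of the set is realized with all margins greater than $\gamma$. We write $\cN(A,r,\|\cdot\|)$ for the least number of closed balls of radius $r$ that cover $A$. The letter $C$ denotes absolute constants.

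\paragraph{Margin bound by parameter count.}
The starting point is the following result.

\begin{theorem}[{\citealp[Theorem~2]{ryu2026}}]
\label{thm:rhp}
Let the encoding consist of $L$ gates $e^{iH_j\phi_j}$ with $\phi\in[-\pi,\pi]^L$, interleaved with fixed data-dependent unitaries, and let $\UQ$ have distance bound $b>0$. For $\gamma>0$ and $0<\delta<1$, with probability at least $1-\delta$, all hypotheses obey
\begin{equation*}
R(h)\le\widehat R_\gamma(h)+\Otil\left(\frac{bE}{\gamma}\sqrt{\frac nm}+\sqrt{\frac Lm}+\sqrt{\frac{\ln(2/\delta)}{m}}\right).
\end{equation*}
\end{theorem}

We call the middle term the \emph{encoding term}. It is obtained by covering the matrices $X(\phi)=[\psi(x_1;\phi),\dots,\psi(x_m;\phi)]$ in Frobenius norm. Our results concern this term, and we make no optimality claim about the first one.

\section{Margin Bounds with Bounded Light Cones}
\label{sec:theory}

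\paragraph{Trainable frequencies.}
Fix a feature map $\xi$ into the Euclidean unit ball of $\bbR^d$. For a parameter matrix $\Phi\in\bbR^{L\times d}$, let $\psi(x;\Phi)=V(x;\Phi)|0\rangle^{\otimes n}$ with
\begin{equation}
\label{eq:encoding}
V(x;\Phi)=W_L(x)\,e^{iz_LH_L}\cdots W_1(x)\,e^{iz_1H_1}\,W_0(x),\qquad z=\Phi\,\xi(x).
\end{equation}
The $W_j(x)$ are fixed unitaries and the $H_j$ are Hermitian with $\snorm{H_j}\le1$. The choice $d=1$, $\xi\equiv1$ gives the encodings of Theorem~\ref{thm:rhp}, up to the normalization of the generators and one idle gate at the end. Larger $d$ covers re-uploading with trainable input weights \citep{perez2020}, trainable frequencies, and a trainable linear layer on top of a frozen classical network. For an initial matrix $\Phi_0$ that does not depend on the sample, let $\cG_B$ be the class of all hypotheses with
\begin{equation*}
U\in\UQ\qquad\text{and}\qquad\|\Phi-\Phi_0\|_2\le B.
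\end{equation*}

\paragraph{Blocks and light cones.}
Suppose that for each $x$ the circuit is written as a product $\cdots G_3G_2G_1$ of \emph{blocks}. Block $G_a$ is a circuit of the form \eqref{eq:encoding} on a nonempty set $Q_a$ of qubits, and each angle $z_j$ occurs in one gate of one block. A block is \emph{trainable} if it contains an angle. Write $a\to a'$ if $a<a'$ and $Q_a\cap Q_{a'}\neq\emptyset$, and let $\preceq$ be the reflexive and transitive closure of this relation. The \emph{past light cone} of block $a$ is the set of qubits
\begin{equation*}
P_a=\bigcup_{a'\preceq a}Q_{a'}.
\end{equation*}
The encoding has \emph{type $(\kappa,\ell)$} if, for every $x$, there is such a decomposition in which
\begin{enumerate}
\item[(i)] every block contains at most $\kappa$ trainable gates, and
\item[(ii)] for every trainable block $a$, at most $\ell$ trainable blocks $a'$, including $a$, satisfy $P_a\cap P_{a'}\ne\emptyset$.
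\end{enumerate}
We may always take $\ell\le L$. A layer of single-qubit rotations acting on a product state has type $(1,1)$, and every encoding has type $(L,1)$. Blocks may be arbitrarily deep and wide. A fixed unitary appended to the encoding does not change its type.

\begin{theorem}
\label{thm:main}
Let the encoding \eqref{eq:encoding} have type $(\kappa,\ell)$, let $\UQ$ have distance bound $b\ge0$, and let the POVM be arbitrary. For $B>0$, $0<\gamma\le1$ and $0<\delta<1$, with probability at least $1-\delta$, all $h\in\cG_B$ obey
\begin{equation*}
R(h)\le\widehat R_\gamma(h)+\Otil\left(\frac{bE}{\gamma}\sqrt{\frac nm}+\frac{\ell B}{\gamma}\sqrt{\frac{\kappa}{m}}+\sqrt{\frac{\ln(2/\delta)}{m}}\right).
\end{equation*}
\end{theorem}

The first term is that of Theorem~\ref{thm:rhp}. The factor hidden in the encoding term is $C\ln^2(kLm/\gamma)$, and $d$ does not appear at all. Theorem~\ref{thm:full} in Appendix~\ref{app:upper} displays every logarithm. The new term improves on the count of $Ld$ parameters when $\kappa\ell^2B^2/\gamma^2$ is smaller than $Ld$ by more than these logarithms.

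For example, take angle encoding on $n$ qubits with a trainable frequency matrix and a fixed readout, and let each row of the matrix move by at most one. Up to logarithmic factors, the parameter count asks for $nd$ samples and vector contraction asks for $n^2/\gamma^2$. Theorem~\ref{thm:main} asks for $n/\gamma^2$.

A \emph{lattice encoding} of dimension $\nu$ and depth $D$ has its qubits at distinct sites of $\mathbb Z^\nu$ and consists of $D$ layers. Each layer contains gates on disjoint sites or nearest-neighbor pairs, and each gate is either a fixed data-dependent unitary or one trainable rotation.

\begin{corollary}
\label{cor:lattice}
Every lattice encoding of dimension $\nu$ and depth $D$ has type $(4^\nu D^{\nu+1},5^\nu)$. For fixed $\nu$, its encoding term is therefore $\Otil\big((B/\gamma)\sqrt{D^{\nu+1}/m}\big)$.
\end{corollary}

Thus the squared distance is weighted by the space-time volume of one light cone, although the measurement may involve every qubit.

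\paragraph{Proof sketch.}
Appendix~\ref{app:upper} contains the details. (1)~We store the parameters in a quantum state. Let $\mu$ be the density of the centered Gaussian of variance $\tau^2$. For a real vector or matrix $w$ with $q$ entries, define the coherent state
\begin{equation}
\label{eq:coherent}
\Psi_w(s)=\prod_{j=1}^q\mu(s_j)^{1/2}e^{is_jw_j}\ \in L^2(\bbR^q).
\end{equation}
Its mean photon number is $\tau^2\|w\|_2^2$, whatever the value of $q$. (2)~The central step is that every encoded state can be prepared from this one program, at a cost that is only logarithmic in $L$.

\begin{lemma}[Coherent programming]
\label{lem:program}
Let the encoding have type $(\kappa,\ell)$ with $\ell\le L$, and let $0<\epsilon\le1$. Put
\begin{equation*}
t=\lceil\log_2(4L/\epsilon)\rceil,\qquad \tau^2=2^{10}\kappa\ell^2\ln(32tL/\epsilon).
\end{equation*}
For every $x$ there is a quantum channel $\cE_x$ such that, for all $\Phi\in\bbR^{L\times d}$,
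\begin{equation*}
\big\|\cE_x\big((\Psi_\Phi\Psi_\Phi^\dagger)^{\otimes2t}\big)-\psi(x;\Phi)\psi(x;\Phi)^\dagger\big\|_1\le\epsilon.
\end{equation*}
\end{lemma}

A gate driven deterministically by such a reference has error of order $1/\tau^2$ \citep{ozawa2002}, which would call for $\tau^2$ of order $L$. We instead implement each block with a small \emph{flagged} failure probability and an exponentially small unflagged error. A failure corrupts only the past light cone of its block, so it can be repaired locally, and each round of repairs halves the expected number of failures. (3)~The class probabilities are now expectation values in a state with $\Otil(\kappa\ell^2B^2)$ photons. Any $M$ such values can be covered to accuracy $\epsilon$ by $\exp(\Otil(\kappa\ell^2B^2/\epsilon^2))$ points, where the logarithms involve $M$. (4)~This cover depends on the observables, so the two scales of \citet{ryu2026} must be taken in the opposite order. We first cover $\UQ$ in spectral norm, without reference to the data, and show that this costs only logarithmic factors more than their data-dependent cover.

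\section{Lower Bounds}
\label{sec:lower}

In this section $\Phi_0=0$, $\UQ=\{I\}$, and the measurement is binary and projective. All capacity therefore belongs to the encoding. Proofs not given here are in Appendix~\ref{app:lower}.

\subsection{Optimality of the Encoding Term}

\begin{theorem}
\label{thm:lower}
Let $1\le\kappa\le L$ and $d\ge1$ be integers, and let $0<\gamma\le\min\{B,1/2\}$. There are an encoding of type $(\kappa,1)$ with Pauli generators and a measurement for which $\cG_B$ $\gamma$-shatters at least $\frac14\min\{\kappa B^2/\gamma^2,Ld\}$ inputs. For a suitable distribution and every $m$, with probability at least $1/16$ some $h\in\cG_B$ has
\begin{equation}
\label{eq:lower}
R(h)\ge\widehat R_\gamma(h)+\frac1{16}\min\left\{1,\ \frac B\gamma\sqrt{\frac\kappa m},\ \sqrt{\frac{Ld}m}\right\}.
\end{equation}
If $D\ge5\nu$ and $\kappa=\lfloor D/(5\nu)\rfloor^{\nu+1}$, both conclusions also hold for a lattice encoding of dimension $\nu$ and depth $D$.
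\end{theorem}

The last entry of the minimum is the parameter-count bound. The proof of Theorem~\ref{thm:rhp} gives it for \eqref{eq:encoding}, as noted in Appendix~A of \citet{ryu2026}. In the stated range, \eqref{eq:lower} is thus the worst-case encoding term up to logarithmic factors, both for bounded $\ell$ and for lattices of fixed dimension.

Some logarithmic dependence on $L$ must remain. Take $L=2^K$ qubits indexed by $\{0,1\}^K$, each with one $Y$ rotation. A parameter vector of norm $\pi/2$ can flip any chosen qubit. On input $i\in\{1,\dots,K\}$, a final fixed unitary writes the $i$th bit of that qubit's index on an extra readout qubit. This encoding has type $(1,1)$ and shatters $\log_2L$ inputs with margin one.

\subsection{Covering the Encoded States}

A sharper estimate of the cover used for Theorem~\ref{thm:rhp} cannot give Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:states}
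Let $L\ge2$, $d=1$ and $\psi(x;\phi)=\bigotimes_{j=1}^L(\cos\phi_j|0\rangle+\sin\phi_j|1\rangle)$, possibly followed by a fixed data-dependent unitary. This encoding has type $(1,1)$, and for every sample
\begin{equation*}
\ln\cN\big(\{X(\phi):\|\phi\|_2\le1\},\ 0.4\sqrt m,\ \|\cdot\|_2\big)\ge L/8.
\end{equation*}
\end{proposition}

\begin{proof}
By Hoeffding's inequality and greedy selection, $\{\pm L^{-1/2}\}^L$ contains at least $e^{L/8}$ vectors that pairwise differ in at least $L/4$ coordinates. Two of the corresponding states have real inner product at most $\cos(2/\sqrt L)^{L/4}\le e^{-1/2}$. Their distance exceeds $0.8$, so the two data matrices are more than $0.8\sqrt m$ apart.
\end{proof}

For this encoding and $B=1$, Theorem~\ref{thm:main} gives the term $O\big(\ln^2(2Lm/\gamma)/(\gamma\sqrt m)\big)$. The encoded states are far apart, but no small collection of measurements tells most of them apart.

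\subsection{Lipschitz Encodings}

The map $\phi\mapsto\psi(x;\phi)$ in Proposition~\ref{prop:states} is $1$-Lipschitz. In Theorem~\ref{thm:lower}, the capacity comes from amplifying this constant to order $\sqrt\kappa$. One might hope that the exact Lipschitz constant could replace the light-cone parameters in Theorem~\ref{thm:main}. It cannot.

\begin{theorem}
\label{thm:lipschitz}
Fix an integer $c\ge2$. Each of the following holds, for infinitely many $L$, for an encoding with $d=1$ and $\xi\equiv1$ that consists of one layer of $L$ single-qubit phase gates between two data-dependent unitaries.
\begin{enumerate}
\item[(a)] Every map $\phi\mapsto\psi(x;\phi)$ is $1$-Lipschitz on $\bbR^L$, and for some $B\le\pi(\log_2L)^c$ the class $\cG_B$ realizes all labelings of at least $L^{(1-1/c)/2}$ inputs with margin one.
\item[(b)] Every map $\phi\mapsto\psi(x;\phi)$ is $H_*$-Lipschitz on $\bbR^L$, and for some $B$ with $H_*B\le\pi(\log_2L)^c$ the class $\cG_B$ realizes all labelings of $L^{1-1/c}$ inputs with margin one.
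\end{enumerate}
Only parameters in $[0,\pi]^L$ are used.
\end{theorem}

By part (a), two encodings with the same Lipschitz bound and the same radius can have polylogarithmic and polynomial capacity. By part (b), the exponent of $L$ in Theorem~\ref{thm:rhp} cannot be lowered even when the product of the Lipschitz constant and the radius is polylogarithmic.

\section{Conclusion}
\label{sec:conclusion}

For encodings of type $(\kappa,O(1))$ and $\gamma\le\min\{B,1/2\}$, the worst-case margin capacity is $\min\{\kappa B^2/\gamma^2,Ld\}$ up to logarithmic factors (Theorems~\ref{thm:main} and~\ref{thm:lower}). Both parts of such a QNN can therefore be charged by a distance divided by the margin, including when the frequencies are trained. The improvement rests on the causal structure of the circuit, and Lipschitz continuity alone does not provide it (Theorem~\ref{thm:lipschitz}).

These are worst-case statements with large constants, and we do not claim that they account for the small-scale experiments of \citet{ryu2026}. Two questions remain. First, the example in Theorem~\ref{thm:lower} with block size $\kappa\ell$ can be cut into an encoding of type $(\kappa,\ell)$. For growing $\ell$, the best factor in Theorem~\ref{thm:main} thus lies between $\sqrt\ell$ and $\ell$, and we have not determined it. Second, Lemma~\ref{lem:program} uses the linearity of the angles in the parameters, so classical encoders with trainable hidden layers are not covered.

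\begin{thebibliography}{99}
\small

\bibitem[Aaronson(2007)]{aaronson2007}
S.~Aaronson. The learnability of quantum states. \emph{Proc.\ R.\ Soc.\ A}, 463:3089--3114, 2007.

\bibitem[Aaronson et~al.(2018)]{aaronson2018}
S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. In \emph{NeurIPS}, 2018.

\bibitem[{\AA}berg(2014)]{aberg2014}
J.~{\AA}berg. Catalytic coherence. \emph{Phys.\ Rev.\ Lett.}, 113:150402, 2014.

\bibitem[Aizenberg(1993)]{aizenberg1993}
L.~Aizenberg. \emph{Carleman's Formulas in Complex Analysis}. Kluwer, 1993.

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Bartlett et~al.(2017)]{bartlett2017}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

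\bibitem[Bri\"et et~al.(2012)]{briet2012}
J.~Bri\"et, A.~Naor, and O.~Regev. Locally decodable codes and the failure of cotype for projective tensor products. \emph{Electron.\ Res.\ Announc.\ Math.\ Sci.}, 19:120--130, 2012.

\bibitem[Caro et~al.(2022)]{caro2022}
M.~C. Caro, H.-Y. Huang, M.~Cerezo, K.~Sharma, A.~Sornborger, L.~Cincio, and P.~J. Coles. Generalization in quantum machine learning from few training data. \emph{Nat.\ Commun.}, 13:4919, 2022.

\bibitem[Chiribella et~al.(2013)]{chiribella2013}
G.~Chiribella, Y.~Yang, and A.~C.-C. Yao. Quantum replication at the Heisenberg limit. \emph{Nat.\ Commun.}, 4:2915, 2013.

\bibitem[Giovannetti et~al.(2006)]{giovannetti2006}
V.~Giovannetti, S.~Lloyd, and L.~Maccone. Quantum metrology. \emph{Phys.\ Rev.\ Lett.}, 96:010401, 2006.

\bibitem[Haah et~al.(2018)]{haah2018}
J.~Haah, M.~B. Hastings, R.~Kothari, and G.~H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. In \emph{FOCS}, 2018.

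\bibitem[Hur and Park(2025)]{hur2025}
T.~Hur and D.~K. Park. Understanding generalization in quantum machine learning with margins. In \emph{ICML}, 2025. arXiv:2411.06919.

\bibitem[Jaderberg et~al.(2024)]{jaderberg2024}
B.~Jaderberg, A.~A. Gentile, Y.~Achari Berrada, E.~Shishenina, and V.~E. Elfving. Let quantum neural networks choose their own frequencies. \emph{Phys.\ Rev.\ A}, 109:042421, 2024.

\bibitem[Jerbi et~al.(2023)]{jerbi2023}
S.~Jerbi, L.~J. Fiderer, H.~Poulsen Nautrup, J.~M. K\"ubler, H.~J. Briegel, and V.~Dunjko. Quantum machine learning beyond kernel methods. \emph{Nat.\ Commun.}, 14:517, 2023.

\bibitem[Katz and Trevisan(2000)]{katz2000}
J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

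\bibitem[Lee et~al.(2015)]{lee2015}
J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

\bibitem[Magen and Shamir(2023)]{magen2023}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In \emph{NeurIPS}, 2023. arXiv:2305.16475.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Moser and Tardos(2010)]{moser2010}
R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J.~ACM}, 57(2):11, 2010.

\bibitem[Ozawa(2002)]{ozawa2002}
M.~Ozawa. Conservative quantum computing. \emph{Phys.\ Rev.\ Lett.}, 89:057902, 2002.

\bibitem[P\'erez-Salinas et~al.(2020)]{perez2020}
A.~P\'erez-Salinas, A.~Cervera-Lierta, E.~Gil-Fuster, and J.~I. Latorre. Data re-uploading for a universal quantum classifier. \emph{Quantum}, 4:226, 2020.

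\bibitem[Rodriguez-Grasa et~al.(2026)]{rodriguez2026}
P.~Rodriguez-Grasa, M.~C. Caro, J.~Eisert, E.~Gil-Fuster, F.~J. Schreiber, and C.~Bravo-Prieto. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964, 2026.

\bibitem[Ryu et~al.(2026)]{ryu2026}
J.-Y. Ryu, T.~Hur, and D.~K. Park. Margin-based generalization for quantum machine learning with classical data encoding. arXiv:2610.24426, 2026.

\bibitem[Senge(2026)]{senge2026}
S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section~10.30.1, 2026.

\bibitem[Vidal et~al.(2002)]{vidal2002}
G.~Vidal, L.~Masanes, and J.~I. Cirac. Storing quantum dynamics in quantum states: A stochastic programmable gate. \emph{Phys.\ Rev.\ Lett.}, 88:047905, 2002.

\bibitem[Xu et~al.(2026)]{xu2026}
J.~Xu, D.~Zeng, J.~Paisley, and Q.~Zhao. Beyond parameter count: A PAC-Bayesian view of Fisher complexity and generalization in quantum policies and value functions. arXiv:2607.06230, 2026.

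\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:upper}

The initial angles $\Phi_0\xi(x)$ can be absorbed into the fixed unitaries of their own blocks. We therefore assume $\Phi_0=0$, and also $\ell\le L$. We prove the following statement.

\begin{theorem}[Theorem~\ref{thm:main} with explicit logarithms]
\label{thm:full}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, all $h\in\cG_B$ obey
\begin{equation*}
R(h)\le\widehat R_\gamma(h)+C\left(\frac{bE}{\gamma}\sqrt{\frac{n+\ln^3(2+bE/\gamma)}{m}}+\frac{\ell B}{\gamma}\sqrt{\frac\kappa m}\,\ln^2\frac{kLm}{\gamma}+\sqrt{\frac{\ln(2/\delta)}m}\right).
\end{equation*}
\end{theorem}

\subsection{Reduction to Covering the Margins}

We use Theorem~10.1 of \citet{anthony1999}, with all labels positive and the threshold moved to zero. It concerns a class of real functions whose restriction to any $2m$ points has a cover by at most $\cN$ of its own elements, at sup-norm distance less than $\theta/2$. For such a class, the probability that some function $f$ has
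\begin{equation*}
\Pr[f<0]\ \ge\ \frac1m\,\#\{\text{sample points with }f<\theta\}+u
\end{equation*}
is at most $2\cN e^{-u^2m/8}$.

Apply this to $f(x,y)=\cM(h(x),y)-\gamma/2$ with $\theta=\gamma/2$. An arbitrary cover of radius $\gamma/10$ yields a cover by elements of the class of radius $\gamma/5<\theta/2$. Hence, if the margins on any $2m$ examples have a sup-norm cover of radius $\gamma/10$ and size $\cN$, then with probability at least $1-\delta$ all $h$ obey
\begin{equation}
\label{eq:ab}
R(h)\le\widehat R_\gamma(h)+\sqrt{\frac{8\ln(2\cN/\delta)}{m}}.
\end{equation}

\subsection{Programming One Block}

A \emph{flagged implementation} of a unitary $G$ with failure probability $p$ is a channel of the following form. With probability $1-p$ it applies $G$ and reports success. With probability $p$ it applies some channel to the same qubits and reports failure. These probabilities do not depend on the input state.

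\begin{lemma}
\label{lem:block}
Let $G(z)=A_re^{iz_rH_r}\cdots A_1e^{iz_1H_1}A_0$ act on a finite-dimensional space $\cH$, with $r\le\kappa$, unitary $A_j$, and Hermitian $H_j$ of norm at most one. Let $0<p\le1$, $0<\eta\le p/4$ and $\tau^2=64\kappa p^{-2}\ln(1/\eta)$. There is a channel on $L^2(\bbR^r)\otimes\cH$, independent of $z$, with the following property. For every $z\in\bbR^r$, when the first register holds $\Psi_z$, the induced channel on $\cH$ is within $8\eta$ in diamond norm of a flagged implementation of $G(z)$ with failure probability at most $p$.
\end{lemma}

\begin{proof}
Put $\lambda=p/8$ and $\beta=\kappa/(4\tau^2)=\lambda^2/(4\ln(1/\eta))$. Then $\beta\le\lambda$.

\emph{Controlled shifts.} Let $H_j=\sum_\alpha\alpha\,\Pi_{j,\alpha}$ be the spectral decomposition. For $\omega\in\bbR$, define an operator on $\cH$-valued functions of $s\in\bbR^r$ by
\begin{equation*}
(S_{j,\omega}f)(s)=\sum_\alpha\exp\Big(\frac{\alpha^2+2i\omega s_j\alpha}{4\tau^2}\Big)\,\Pi_{j,\alpha}\,f(s+\alpha e_j).
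\end{equation*}
It is a direct sum of multiples of unitaries and has norm at most $e^{1/(4\tau^2)}$. We have $\mu(s_j+\alpha)^{1/2}=\mu(s_j)^{1/2}e^{-(2s_j\alpha+\alpha^2)/(4\tau^2)}$. So if $f(s)=\Psi_z(s)v(s)$ and $v$ does not depend on $s_j$, then
\begin{equation*}
(S_{j,\omega}f)(s)=\Psi_z(s)\exp\Big(iH_j\Big(z_j+\frac{(\omega+i)s_j}{2\tau^2}\Big)\Big)v(s).
\end{equation*}
Set $T_\omega=A_rS_{r,\omega}\cdots A_1S_{1,\omega}A_0$. This operator is independent of $z$, is strongly continuous in $\omega$, and has norm at most $e^\beta$. For a unit vector $u\in\cH$ and $\zeta\in\bbC$, define
\begin{equation*}
Y(\zeta)(s)=\Psi_z(s)\,G\Big(z+\frac{\zeta s}{2\tau^2}\Big)u.
\end{equation*}
Applying the previous identity for $j=1,\dots,r$ gives $T_\omega(\Psi_z\otimes u)=Y(\omega+i)$. The desired output is $Y(0)=\Psi_z\otimes G(z)u$.

\emph{Growth of $Y$.} The map $Y$ is an entire $L^2$-valued function, because it is a finite sum of terms $\Psi_z(s)e^{i\zeta\langle c,s\rangle}v$ with $c\in\bbR^r$ and $v\in\cH$. For any vector $v$,
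\begin{equation*}
\int\mu(s_j)\big\|e^{iH_j(z_j+\zeta s_j/(2\tau^2))}v\big\|_2^2\,ds_j
=v^\dagger\exp\Big(\frac{(\im\zeta)^2H_j^2}{2\tau^2}\Big)v
\le e^{(\im\zeta)^2/(2\tau^2)}\|v\|_2^2.
\end{equation*}
Integrating over $s_r,\dots,s_1$ in this order yields
\begin{equation}
\label{eq:growth}
\|Y(\zeta)\|\le e^{\beta(\im\zeta)^2}.
\end{equation}

\emph{Extrapolation.} Let $\varrho=\lambda/(2\beta)$, and let $\varpi$ be the harmonic measure of the strip $-\varrho\le\im\zeta\le1$ seen from $0$. It is a probability measure on the two boundary lines. By \eqref{eq:growth}, $e^{-i\lambda\zeta}Y(\zeta)$ is bounded on the strip, so the Poisson formula gives
\begin{equation*}
Y(0)=\int e^{-i\lambda\zeta}Y(\zeta)\,d\varpi(\zeta).
\end{equation*}
On the lower line the integrand has norm at most $e^{-\lambda\varrho+\beta\varrho^2}=e^{-\lambda^2/(4\beta)}=\eta$. Define
\begin{equation*}
T=e^{-2\lambda}\int_{\im\zeta=1}e^{-i\lambda\zeta}\,T_{\operatorname{Re}\zeta}\,d\varpi(\zeta).
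\end{equation*}
Then $T$ is independent of $z$ and $\snorm T\le e^{-2\lambda+\lambda+\beta}\le1$. For all $z$ and all unit vectors $u$,
\begin{equation}
\label{eq:filter}
\big\|T(\Psi_z\otimes u)-e^{-2\lambda}\,\Psi_z\otimes G(z)u\big\|\le\eta.
\end{equation}

\emph{The channel.} Measure with the Kraus operators $T$ (success) and $(I-T^\dagger T)^{1/2}$ (failure), and discard the first register. Let $K_zu=T(\Psi_z\otimes u)$. By \eqref{eq:filter}, the success branch is within $2\eta$ in diamond norm of $\rho\mapsto e^{-4\lambda}G(z)\rho G(z)^\dagger$, and $\snorm{K_z^\dagger K_z-e^{-4\lambda}I}\le2\eta$. Define $p'$ by $1-p'=e^{-4\lambda}-2\eta$. Then $0<p'\le4\lambda+2\eta\le p$, and the operator $Z=K_z^\dagger K_z-(1-p')I$ satisfies $0\le Z\le4\eta I$.

Replace the success branch by $\rho\mapsto(1-p')G(z)\rho G(z)^\dagger$, and add $\rho\mapsto Z^{1/2}\rho Z^{1/2}$ to the failure branch. Each change has diamond norm at most $4\eta$. The new failure branch has effect $I-K_z^\dagger K_z+Z=p'I$, so it is $p'$ times a channel. The result is a flagged implementation of $G(z)$.
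\end{proof}

The lemma also applies to $G(z)^{-1}$, which has the same form with generators $-H_j$.

\subsection{Repairing Failed Blocks}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Fix $x$. If $\xi(x)=0$, the encoded state does not depend on $\Phi$ and there is nothing to prove. Otherwise we absorb $\|\xi(x)\|_2$ into the generators and assume that $\xi(x)$ is a unit vector.

\emph{From parameters to angles.} The state $\Psi_\Phi$ is the product of the states $\Psi_{\phi_j}$ over the rows $\phi_j$ of $\Phi$. Let $O$ be an orthogonal matrix with first row $\xi(x)$. The unitary change of variables $s\mapsto O^{\mathsf T}s$ takes $\Psi_{\phi_j}$ to $\Psi_{O\phi_j}$, a product state whose first factor is $\Psi_{z_j}$. Discarding the other factors leaves $2t$ copies of $\Psi_{z_j}$ for every $j$.

Apply Lemma~\ref{lem:block} with $p=1/(4\ell)$ and $\eta=\epsilon/(32tL)$. These values give the stated $\tau$, and $\eta\le p/4$ because $\ell\le L$. We can now make $2t$ attempts at each trainable block or its inverse, each with fresh program states. Blocks that are not trainable are applied exactly. We first analyze the procedure as if every attempt were an exact flagged implementation.

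\emph{The procedure.} There are $t$ rounds. A round starts with a set $J$ of qubits, which in the first round is the set of all qubits. Let $F=\{a:P_a\cap J\ne\emptyset\}$. The round does the following.
\begin{enumerate}
\item Attempt $G_a^{-1}$ for the blocks $a\in F$ in decreasing order.
\item Reset the qubits in $J$ to $|0\rangle$.
\item Attempt $G_a$ for the blocks $a\in F$ in increasing order.
\end{enumerate}
The next round starts with the union of the cones $P_a$ of the blocks that reported a failure in this round. None of these choices depends on $\Phi$.

\emph{Effect of a failure.} For a set $A$ of blocks, let $V_A$ be their product in the original order. Call $A$ \emph{initial} if $a'\preceq a\in A$ implies $a'\in A$. If $A$ is initial and $A\subseteq A'$, then
\begin{equation}
\label{eq:factor}
V_{A'}=V_{A'\setminus A}V_A,
\end{equation}
because a block outside $A$ is disjoint from every later block in $A$.

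Suppose that $A$ is initial and contains no $a'$ with $a\to a'$. We claim that for every operator $K$ on $Q_a$,
\begin{equation}
\label{eq:cone}
V_A^\dagger KV_A\ \text{ acts only on }P_a.
\end{equation}
Indeed, $A_0=\{a'\in A:a'\preceq a\}$ is initial, and every block of $A\setminus A_0$ is disjoint from $Q_a$. By \eqref{eq:factor}, $V_A^\dagger KV_A=V_{A_0}^\dagger KV_{A_0}$, and all factors on the right act within $P_a$.

\emph{The invariant.} Call a state \emph{$(A,J)$-good} if it is supported in $V_A\big(\cH_J\otimes|0\rangle_{J^c}\big)$, where $\cH_J$ is the state space of the qubits in $J$. We claim that, conditionally on the flags, a round that starts with the set $J$ starts in an $(\mathrm{all},J)$-good state. This is trivial for the first round.

Consider one round. The complement $F^c$ is initial, since $a'\preceq a$ implies $P_{a'}\subseteq P_a$. After the attempt at $G_a^{-1}$ put $A=F^c\cup\{a':a'<a\}$, and after the attempt at $G_a$ put $A=F^c\cup\{a':a'\le a\}$. In both cases $A$ is initial. It contains no $a'$ with $a\to a'$, because such a block lies in $F$ and comes after $a$.

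Let $J'$ be the union of the cones of the failures so far in this round. By \eqref{eq:factor}, a successful attempt only updates $A$. A failed attempt can be written as the intended unitary followed by a channel on $Q_a$. By \eqref{eq:cone}, applied to each Kraus operator, it updates $A$ and adds at most $P_a$ to the set of unconstrained qubits. So the state is $(A,J\cup J')$-good throughout step~1, at the end of which $A=F^c$. The blocks in $F^c$ do not touch $J$. The reset therefore commutes with $V_{F^c}$ and leaves an $(F^c,J')$-good state. Step~3 keeps the state $(A,J')$-good and ends with all blocks in $A$. This proves the claim.

\emph{The error.} Let $f_r$ be the number of failures in round $r$. At most $L$ blocks are trainable, so $\bbE f_1\le2pL\le L/2$. By condition (ii), round $r+1$ involves at most $\ell f_r$ trainable blocks, each attempted twice. Hence $\bbE f_{r+1}\le2p\ell\,\bbE f_r=\bbE f_r/2$, and
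\begin{equation*}
\Pr[f_t>0]\le L2^{-t}\le\epsilon/4.
\end{equation*}
If $f_t=0$, the final state is $(\mathrm{all},\emptyset)$-good and thus equals $\psi(x;\Phi)$. The idealized procedure therefore has trace-norm error at most $\epsilon/2$.

Finally, the procedure contains at most $2tL$ classically controlled attempts. Replacing the flagged implementations one at a time by the channels of Lemma~\ref{lem:block} adds at most $2tL\cdot8\eta=\epsilon/2$ to the error.
\end{proof}

\subsection{Covering the Measurement Outcomes}

The next lemma is the standard Gibbs-state argument \citep{lee2015,aaronson2018}, included for completeness. We write $S(\rho\|\omega)=\tr\rho(\ln\rho-\ln\omega)\ge0$.

\begin{lemma}
\label{lem:gibbs}
Let $\omega_0$ be a full-rank state in finite dimension, let $A_1,\dots,A_M$ be Hermitian of norm at most one, and let $0<\epsilon\le1$. Then
\begin{equation*}
\ln\cN\big(\{(\tr\rho A_i)_{i\le M}:S(\rho\|\omega_0)\le S_0\},\,\epsilon,\,\|\cdot\|_\infty\big)\le\frac{4S_0}{\epsilon^2}\ln(2M+1).
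\end{equation*}
\end{lemma}

\begin{proof}
Fix $\rho$ and start from $\omega=\omega_0$. While some $A\in\{\pm A_i\}$ has $\tr(\rho-\omega)A>\epsilon$, replace $\omega$ by the state $\omega'$ proportional to $\exp(\ln\omega+\epsilon A/2)$. The Golden--Thompson inequality and the bound $e^v\le1+v+v^2$ for $|v|\le1$ give
\begin{equation*}
S(\rho\|\omega')-S(\rho\|\omega)\le-\frac\epsilon2\tr\rho A+\ln\tr\big(\omega e^{\epsilon A/2}\big)\le-\frac\epsilon2\tr(\rho-\omega)A+\frac{\epsilon^2}4<-\frac{\epsilon^2}4.
\end{equation*}
The process therefore stops after at most $4S_0/\epsilon^2$ steps. Its final state matches every $\tr\rho A_i$ to within $\epsilon$, and it is determined by a word of at most that length in $2M$ letters.
\end{proof}

\begin{lemma}
\label{lem:outcomes}
Let the encoding have type $(\kappa,\ell)$. Let $x_1,\dots,x_M$ be inputs, let $O_1,\dots,O_M$ be Hermitian of norm at most one, and let $0<\epsilon\le1$. Then
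\begin{equation*}
\ln\cN\Big(\big\{\big(\psi(x_i;\Phi)^\dagger O_i\,\psi(x_i;\Phi)\big)_{i\le M}:\|\Phi\|_2\le B\big\},\,\epsilon,\,\|\cdot\|_\infty\Big)
\le C\,\frac{\kappa\ell^2B^2}{\epsilon^2}\ln^4\frac{2LM}{\epsilon}.
\end{equation*}
\end{lemma}

\begin{proof}
Telescoping gives $\|\psi(x;\Phi)-\psi(x;0)\|_2\le\sum_j|z_j|\le\sqrt LB$. If $B\le\epsilon/(2\sqrt L)$, one point is a cover, so assume that $B$ is larger. Projecting the rows of $\Phi$ onto the span of the $\xi(x_i)$ changes none of the values and does not increase the norm. We may thus assume $d\le M$.

Apply Lemma~\ref{lem:program} with accuracy $\epsilon/4$. The program $\Psi_\Phi^{\otimes2t}$ is a state $\Psi_w$ as in \eqref{eq:coherent}, with $q=2tLd$ and $\|w\|_2^2\le2tB^2$. With $\mathrm{He}_r$ the Hermite polynomials, the functions
\begin{equation*}
\prod_{j=1}^q\mu(s_j)^{1/2}\,\mathrm{He}_{\alpha_j}(s_j/\tau)\big/\sqrt{\alpha_j!},\qquad\alpha\in\mathbb Z_{\ge0}^q,
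\end{equation*}
form an orthonormal basis of $L^2(\bbR^q)$. Let $\widehat N$ be diagonal in this basis with eigenvalues $\sum_j\alpha_j$. The expansion
\begin{equation*}
e^{isv}=e^{-\tau^2v^2/2}\sum_{r\ge0}\frac{(i\tau v)^r}{r!}\,\mathrm{He}_r(s/\tau)
\end{equation*}
shows that in the state $\Psi_w$ the observable $\widehat N$ is Poisson with mean $\tau^2\|w\|_2^2\le\bar N$, where $\bar N=2t\tau^2B^2$.

Let $\Pi$ project onto the finite-dimensional subspace $\widehat N\le64\bar N/\epsilon^2$, and let $\rho_\Phi$ be the pure state obtained by normalizing $\Pi\Psi_w$. By Markov's inequality the discarded weight is at most $\epsilon^2/64$. So $\rho_\Phi$ is within $\epsilon/4$ of the program in trace norm. Discarding large eigenvalues does not increase the mean, so $\tr\rho_\Phi\widehat N\le\bar N$. The operators $A_i=\Pi\,\cE_{x_i}^*(O_i)\,\Pi$ are Hermitian of norm at most one, and
\begin{equation*}
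\big|\tr\rho_\Phi A_i-\psi(x_i;\Phi)^\dagger O_i\,\psi(x_i;\Phi)\big|\le\epsilon/2.
\end{equation*}

On the range of $\Pi$, take $\omega_0=e^{-\theta\widehat N}/Z$ with $e^\theta=1+q/\bar N$. The normalizing constant satisfies $Z\le(1-e^{-\theta})^{-q}=(1+\bar N/q)^q\le e^{\bar N}$. Since $\rho_\Phi$ is pure,
\begin{equation*}
S(\rho_\Phi\|\omega_0)=\theta\tr\rho_\Phi\widehat N+\ln Z\le\bar N\big(1+\ln(1+q/\bar N)\big).
\end{equation*}
Write $\Lambda=\ln(2LM/\epsilon)$. Then $\bar N\le C\kappa\ell^2B^2\Lambda^2$. Also $\bar N\ge B^2>\epsilon^2/(4L)$ and $q\le2tLM$, so the last bracket is at most $C\Lambda$. Lemma~\ref{lem:gibbs} with accuracy $\epsilon/2$ completes the proof.
\end{proof}

\subsection{Covering the Unitary Class in Spectral Norm}

We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \citep[Section~3.3]{ledoux1991}. For any norm on a finite-dimensional real Euclidean space, the Euclidean ball of radius $\varrho$ satisfies $\ln\cN(\cdot,r,\|\cdot\|)\le C\varrho^2(\bbE\|g\|)^2/r^2$, where $g$ is standard Gaussian. A complex Gaussian $q\times q$ matrix has expected spectral norm at most $4\sqrt q$. Hence
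\begin{equation}
\label{eq:sudakov}
\ln\cN\big(\{A\in\bbC^{q\times q}:\|A\|_2\le\varrho\},\,r,\,\snorm\cdot\big)\le Cq\varrho^2/r^2.
\end{equation}

\begin{lemma}
\label{lem:unitary}
If $\UQ$ has distance bound $b$, then for every $r>0$,
\begin{equation*}
\ln\cN(\UQ,r,\snorm\cdot)\le C\,\frac{b^2}{r^2}\big(n+\ln^3(2+b/r)\big).
\end{equation*}
\end{lemma}

\begin{proof}
If $r\ge b$, the point $\Uref$ is a cover, so let $r<b$. For $U\in\UQ$, the matrix $\Delta=\Uref^\dagger U-I$ is normal. Its $a$th row and $a$th column therefore have the same norm $c_a$, and $\sum_ac_a\le b$. Renumber the indices so that $c_1\ge c_2\ge\cdots$, which gives $c_a\le b/a$.

Say that entry $(a,a')$ has level $j$ if $2^{j-1}\le\max\{a,a'\}<2^j$. The entries of level at least $j$ have total squared modulus at most
\begin{equation*}
2\sum_{a\ge2^{j-1}}c_a^2\le4b^22^{-j}.
\end{equation*}
Let $j_*$ be the least integer with $2^{j_*}\ge8b^2/r^2$. Deleting all levels above $j_*$ changes $\Delta$ by at most $r/2$ in Frobenius norm, and hence in spectral norm.

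There are at most $(2^n)^{2^{j_*}}$ possible ordered lists of the remaining indices, and $2^{j_*}<16b^2/r^2$. Given the list, level $j$ lies in a known square submatrix of side at most $2^j$ and has squared Frobenius norm at most $4b^22^{-j}$. By \eqref{eq:sudakov}, it has a cover of radius $r/(2j_*)$ and log-size at most $Cb^2j_*^2/r^2$. Summing over $j\le j_*$ proves the lemma.
\end{proof}

\subsection{Covering Bound for the Hypothesis Class}

Apply Lemma~\ref{lem:unitary} with $r=\gamma/(160E)$, and choose one element of $\UQ$ from each ball that meets it. Every $U\in\UQ$ is then within $\gamma/(80E)$ of a chosen unitary $U'$. Replacing $U$ by $U'$ changes the probability of class $y$ by at most $2\snorm{E_y}\snorm{U-U'}\le\gamma/40$, on every state.

Fix $2m$ examples. For each chosen $U'$, apply Lemma~\ref{lem:outcomes} with $\epsilon=\gamma/40$ to the $M=2mk$ pairs consisting of an input and an observable $U'^\dagger E_yU'$. The union of these covers approximates all class probabilities to within $\gamma/20$, and hence all margins to within $\gamma/10$. Its size satisfies
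\begin{equation*}
\ln\cN\le C\,\frac{b^2E^2}{\gamma^2}\Big(n+\ln^3\Big(2+\frac{bE}\gamma\Big)\Big)+C\,\frac{\kappa\ell^2B^2}{\gamma^2}\ln^4\frac{kLm}{\gamma}.
\end{equation*}
Substituting into \eqref{eq:ab} proves Theorem~\ref{thm:full}, and with it Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:lattice}}

First regard every gate as a block. Its past light cone projects onto each axis as a set of diameter at most $2D-1$. Cut each axis into intervals of $2D$ consecutive integers. Each projection meets one interval or two adjacent ones. Label the gate by the box $I_1\times\cdots\times I_\nu$, where $I_c$ is the union of the intervals met by the $c$th projection. If two gates share a qubit, the label of the earlier one is contained in the label of the later one.

Merge the gates with a common label into one block, keeping their order, and let $Q_a$ be the union of their supports. Order the blocks by the volume of their labels. Any two gates that share a qubit keep their relative order, so the circuit is unchanged. A box has at most $(4D)^\nu$ sites, so a block has at most $4^\nu D^{\nu+1}$ gates.

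If two blocks share a qubit, then two of their gates do, so the label of the earlier block is contained in that of the later one. It follows that $P_a$ lies inside the label of $a$. On one axis, a single or double interval meets at most five single or double intervals. Each label therefore meets at most $5^\nu$ labels, which gives condition (ii). \qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{From Shattering to the Generalization Gap}

The following is the usual random-label argument.

\begin{lemma}
\label{lem:gap}
If a binary class $\gamma$-shatters $K\ge1$ inputs, there is a distribution such that, for every $m$, with probability at least $1/16$ some hypothesis has $R(h)-\widehat R_\gamma(h)\ge\frac18\min\{1,\sqrt{K/m}\}$.
\end{lemma}

\begin{proof}
Draw $x$ uniformly from the $K$ inputs, and draw the label $y\in\{\pm1\}$ uniformly and independently. Every hypothesis has risk $1/2$. Let $S_i$ be the sum of the training labels at input $i$. A hypothesis that realizes the majority labels with margin greater than $\gamma$ has $R(h)-\widehat R_\gamma(h)=Z$, where $Z=\frac1{2m}\sum_i|S_i|$.

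Put $v=m/K$ and $\theta=\min\{1,\sqrt{K/m}\}$. Then $\bbE S_i^2=v$ and $\bbE S_i^4\le v+3v^2$. H\"older's inequality gives
\begin{equation*}
\bbE|S_i|\ge\frac{(\bbE S_i^2)^{3/2}}{(\bbE S_i^4)^{1/2}}\ge\frac{v}{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\},
\end{equation*}
so $\bbE Z\ge\theta/4$. Moreover $Z\le1/2$, and $\bbE Z^2\le K/(4m)$ by the Cauchy--Schwarz inequality. Thus $\bbE Z^2\le\theta^2/4$, and the Paley--Zygmund inequality yields $\Pr[Z\ge\theta/8]\ge1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The encoding.}
Let $\kappa'$ be the largest power of two not exceeding $\kappa$, and let $(a_{ij})$ be a $\kappa'\times\kappa'$ Hadamard matrix. Take $n_0=\lfloor L/\kappa\rfloor$ qubits. Qubit $u$ carries $\kappa$ trainable gates $e^{iz_{(u,j)}Z}$. The fewer than $\kappa$ remaining gates are $Z$ rotations on one spare qubit. The inputs are the triples $x=(u,c,i)$ with $u\le n_0$, $c\le d$ and $i\le\kappa'$, and $\xi(x)=e_c$.

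On this input, the fixed gates act only on qubit $u$. They prepare $|+\rangle$, conjugate the $j$th trainable gate by $X$ when $j\le\kappa'$ and $a_{ij}=-1$, and finally rotate the observable $-Y$ to $Z$. All other qubits stay in $|0\rangle$. With one block per qubit, the encoding has type $(\kappa,1)$.

Measure the parity $Z^{\otimes n}$, whose outcomes are the classes $\pm1$. Set all rows of $\Phi$ to zero except the rows $(u,j)$ with $j\le\kappa'$. Since $-Y$ has expectation $\sin2\theta$ in the state $e^{i\theta Z}|+\rangle$, we obtain
\begin{equation}
\label{eq:sine}
\cM(h(x),y)=y\sin2\theta,\qquad\theta=\sum_{j\le\kappa'}a_{ij}\,\Phi_{(u,j),c}.
\end{equation}

\paragraph{Shattering.}
Select $P=\min\{n_0d,\lfloor B^2/\gamma^2\rfloor\}$ pairs $(u,c)$. Given labels $y_{u,c,i}\in\{\pm1\}$ for the selected pairs, set
\begin{equation*}
\Phi_{(u,j),c}=\frac{\gamma}{\kappa'}\sum_{i\le\kappa'}a_{ij}\,y_{u,c,i},
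\end{equation*}
and let all other entries vanish. By orthogonality of the Hadamard matrix, each selected pair contributes exactly $\gamma^2$ to $\|\Phi\|_2^2$, so $\|\Phi\|_2\le B$. For the same reason $\theta=\gamma y_{u,c,i}$, so every margin equals $\sin2\gamma>\gamma$. The number of shattered inputs is
\begin{equation*}
\kappa'P\ge\frac\kappa2\cdot\frac12\min\Big\{\frac{Ld}\kappa,\frac{B^2}{\gamma^2}\Big\}.
\end{equation*}
Lemma~\ref{lem:gap} now gives \eqref{eq:lower}.

\paragraph{The lattice version.}
Let $s=\lfloor D/(5\nu)\rfloor$, so that $\kappa=s^{\nu+1}$. Replace each qubit above by its own cube of side $s$, and spread its trainable $Z$ rotations over $s$ layers on the $s^\nu$ sites. In the selected cube, prepare $|+\rangle$ at a corner and apply nearest-neighbor CNOT gates along one axis after another. After $1+\nu(s-1)$ layers the state is $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$.

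On the span of $|0\cdots0\rangle$ and $|1\cdots1\rangle$, a $Z$ rotation at any site acts as the original one-qubit rotation. Conjugation by $X$ at that site reverses its sign. The rotations and the $X$ gates occupy $2s+1$ layers. Undoing the CNOT gates and applying the final rotation at the corner takes $\nu(s-1)+1$ layers. The total depth is at most $2\nu s+2s+1\le D$, and \eqref{eq:sine} is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:lipschitz}}

\paragraph{The code.}
We use a Reed--Muller code with its usual local decoder. Let $v\ge2$ be a power of two, and let $\bbF$ be the field with $F=v^c$ elements. Put $q=F^v$, and fix $A\subseteq\bbF$ with $|A|=F/v$. The inputs are the points of $A^v$, of which there are $(F/v)^v=q^{1-1/c}$.

Given labels $y\in\{0,1\}^{A^v}$, let $g$ be the polynomial over $\bbF$ of degree less than $F/v$ in each variable with $g(x)=y_x$ on $A^v$. Its total degree is at most $F-v\le F-2$. Since $\sum_{t\in\bbF}t^j=0$ for $0\le j\le F-2$, the values of $g$ sum to zero on every line. Choose an $\bbF_2$-linear map $\chi:\bbF\to\bbF_2$ with $\chi(1)=1$, and set $w_a=\chi(g(a))\in\{0,1\}$ for $a\in\bbF^v$.

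For $x\in A^v$, let $\mathcal L_x$ be the family of lines through $x$, each with $x$ removed. These are $(q-1)/(F-1)$ disjoint sets of size $F-1$. Because the characteristic is two,
\begin{equation}
\label{eq:decode}
\sum_{a\in S}w_a\equiv y_x\pmod2\qquad\text{for every }S\in\mathcal L_x.
\end{equation}

\paragraph{The encoding.}
For an integer $M\ge1$, take $L=qM$ qubits indexed by $\bbF^v\times\{1,\dots,M\}$. Each carries one phase gate, with generator $|1\rangle\langle1|$. Let $|S\rangle$ be the basis state with ones exactly on $S\times\{1,\dots,M\}$, and let
\begin{equation*}
|\sigma_x\rangle=|\mathcal L_x|^{-1/2}\sum_{S\in\mathcal L_x}|S\rangle.
\end{equation*}
The first fixed unitary prepares $(|\emptyset\rangle+|\sigma_x\rangle)/\sqrt2$. The last one maps the orthogonal states $(|\emptyset\rangle\pm|\sigma_x\rangle)/\sqrt2$ to basis states whose first qubit is $0$ and $1$, respectively. That qubit is measured.

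Choose $\phi_{(a,j)}=\pi w_a/M$. By \eqref{eq:decode}, the phase gates multiply $|\sigma_x\rangle$ by $(-1)^{y_x}$, and they fix $|\emptyset\rangle$. Every input therefore receives its label with margin one. The parameters lie in $[0,\pi]^L$, and $\|\phi\|_2\le B$ with $B=\pi\sqrt{q/M}$.

\paragraph{The Lipschitz constant.}
Let $\phi,\phi'\in\bbR^L$. The Cauchy--Schwarz inequality and the disjointness of the sets in $\mathcal L_x$ give
\begin{equation*}
\|\psi(x;\phi)-\psi(x;\phi')\|_2^2
\le\frac1{2|\mathcal L_x|}\sum_{S\in\mathcal L_x}\Big(\sum_{a\in S,\ j\le M}(\phi-\phi')_{(a,j)}\Big)^2
\le\frac{(F-1)^2M}{2(q-1)}\,\|\phi-\phi'\|_2^2.
\end{equation*}
So we may take $H_*=F\sqrt{M/q}$. Since $\log_2L\ge v$, we have $H_*B=\pi F\le\pi(\log_2L)^c$.

Taking $M=1$ gives $L=q$ and proves (b). Taking $M=q/F^2$ gives $H_*=1$ and $L\le q^2$, which proves (a). In both cases $L$ tends to infinity with $v$. \qed

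\end{document}
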